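# Forced Leakage and Hidden Risk in Cyber Deception with Asymmetric Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines when asymmetric recognition prevents a defender from hiding her system. We treat finite signaling games that are zero-sum apart from a disguise cost, with full-support beliefs and one attacker type per belief. The value of the leaked information vanishes with the cost, at all equilibria of all such games, if and only if the players have a common prior after one defender type is deleted. Otherwise, in some such game, a costless bit strictly benefits every type of both players. The remaining results assume that the defender's recognition is public. With $n\ge3$ defender types, every generic payoff table without a dominant action admits a cost pattern and arbitrarily close attacker beliefs under which all equilibria keep leaking as the cost vanishes. When the attacker only chooses between intrusion and withdrawal, traditional models overstate deterrence in the low-cost limit by a factor of at most $n-1$, and this factor is attained. In that class, on-path intrusion probabilities are generically unique. Finding an equilibrium there takes pseudo-polynomial time and is at least as hard as solving mean-payoff games.

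## I. INTRODUCTION

A honeypot protects a network only while the attacker cannot tell it from a real server. Signaling games are a standard tool for deciding whether such a disguise is sustainable [1], [2]. When interests are opposed and the prior is common, they give a reassuring answer. Any type of system can imitate any other, so the attacker's observation is worth no more than the cost of imitation. We call this the *concealment principle*. At zero cost it is the familiar fact that talk between rational enemies is useless [3].

Sasahara and Sandberg [4] objected that a defender rarely knows the attacker's belief, and warned that ignoring this gap may understate risk. They introduced epistemic signaling games, based on the Mertens–Zamir model [5], and solved the case with two types per player, two messages, and two actions. This leaves open which gaps invalidate the traditional assessment, and by how much.

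This study answers both questions for finite games with opposed interests and full-support beliefs. Theorem 1 characterizes the type structures that obey the concealment principle. They include all structures with two defender types, so the failure is invisible in the binary model. When the defender's recognition is public, Theorem 2 shows that from three types on the principle can fail at *every* equilibrium, for *every* positive cost level. When the attacker moreover has two actions, Theorem 3 gives the exact range of the risk in the low-cost limit. Theorems 4 and 5 treat its uniqueness and computation.

Theorem 1 parallels the no-trade theorem [6] and its converse [7], [8], from which we take the idea of a separation argument. Those results concern enforceable trades. Here the players have only an unverifiable message, and the resulting condition is strictly weaker than a common prior.

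It is known that cheap talk can be effective with a privately informed receiver [9], or when several messages are balanced to leave the sender indifferent [10]–[12]. Our constructions use this balancing mechanism. In those costless models, an uninformative equilibrium always remains. Informed receivers and subjective priors with two states are studied in [13], [14]. Small lying costs select among monotone equilibria under partly aligned interests [15], and type–message graphs describe robustness to small state-dependent perturbations [16]. To our knowledge, neither our characterization nor forced leakage between adversaries appears in this literature.

The dimension count in Theorem 3 resembles that for supermajority rules [17]. Theorem 4 is in the spirit of generic uniqueness for crowding games [18], and the algorithm adapts push–relabel methods [19], [20].

Sec. II gives an example and the model. Sec. III states and interprets the results, and Sec. IV concludes. All proofs are in the appendix.

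## II. BRIEF REVIEW: EPISTEMIC SIGNALING GAMES

### A. Example: A Server Hidden among Two Kinds of Honeypots

A host is a server $\theta_0$ or a honeypot of kind $\theta_1$ or $\theta_2$. It displays a fingerprint $m_1$ or $m_2$. The server can display either for free. Honeypot $\theta_i$ displays $m_i$ for free and the other fingerprint at cost $C>0$. An intrusion earns the attacker $1$ on the server and $-1$ on a honeypot, and withdrawal earns $0$. The defender has the opposite payoffs.

The attacker holds one of the beliefs
$$p_1=(0.4,\,0.5,\,0.1),\qquad p_2=(0.4,\,0.1,\,0.5).$$
Without an observation, both attackers withdraw. If the defender knows the belief to be $p_i$, the server displays $m_i$ and is safe.

Now let her regard the two beliefs as equally likely. Suppose that the server randomizes evenly and each honeypot keeps its own fingerprint. Attacker 1 then intrudes exactly after $m_2$, and attacker 2 exactly after $m_1$. Both fingerprints draw an intrusion with probability $1/2$, so no type wishes to deviate. The proof of Theorem 3 shows that every equilibrium has this intrusion probability, however small $C$ is.

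### B. Epistemic Signaling Game Model

The defender (she) has a type $\theta\in\Theta$, where $n:=|\Theta|\ge2$, and sends a message $m\in\mathcal M$. The attacker (he) has a type $r\in R$, observes $m$, and takes an action $a\in\mathcal A$. All sets are finite.

A *type structure* consists of the attacker's beliefs $p_r(\theta)$ and the defender's beliefs $q(r|\theta)$, written $\pi^{\rm r}$ and $\pi^{\rm s}$ in [4]. Throughout, these probabilities are positive and $p_r\ne p_s$ for $r\neq s$. Recognition is *public* if $q(r|\theta)=q(r)$ does not depend on $\theta$, which is the case analyzed in [4].

The attacker's utility is $u(\theta,a)$. The defender's utility is
$$-u(\theta,a)-c(\theta,m),\qquad 0\le c(\theta,m)\le C.$$
The game of [4] takes this form after a positive affine change of each defender type's utility. Strategies are denoted by $\sigma(m|\theta)$ and $\tau(a|m,r)$. We write $\sigma_m:=(\sigma(m|\theta))_{\theta\in\Theta}$ and call $m$ *on-path* if $\sigma_m\neq0$. The symbol $\circ$ denotes the entrywise product.

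**Definition 1.** A perfect Bayesian equilibrium (PBE) consists of $(\sigma,\tau)$ and posterior beliefs with two properties. Each type $\theta$ sends only messages that are optimal given $q(\cdot|\theta)$ and $\tau$. Each $\tau(\cdot|m,r)$ is optimal for the corresponding posterior, which is proportional to $p_r\circ\sigma_m$ if $m$ is on-path and is arbitrary otherwise.

A PBE always exists. Indeed, absorbing the beliefs into the utilities gives an ordinary finite game, which has a sequential equilibrium.

For $b\in\mathbb R_+^\Theta$ let $V(b):=\max_a b\cdot u(\cdot,a)$. The *leakage* to attacker $r$ is the value that he assigns to observing the message:
$$L_r(\sigma):=\sum_m V(p_r\circ\sigma_m)-V(p_r)\ \ge 0.$$
It vanishes exactly when every action optimal at $p_r$ stays optimal after every on-path message.

## III. LEAKAGE AND RISK UNDER ASYMMETRIC RECOGNITION

### A. Type Structures that Guarantee Concealment

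In this subsection, recognition need not be public.

**Definition 2.** A type structure is *consistent up to one type* if there are $\theta^*\in\Theta$ and positive numbers $\alpha_\theta,\beta_r$ such that
$$\beta_r\,p_r(\theta)=\alpha_\theta\, q(r|\theta),\qquad\forall\theta\ne\theta^*,\ \forall r\in R.\tag{1}$$

Equivalently, the beliefs conditioned on $\theta\neq\theta^*$ come from a common prior. This always holds if $n=2$. It fails for generic beliefs if $n\ge3$ and $|R|\ge2$.

Put $D_r(\theta):=q(r|\theta)/p_r(\theta)$. The next lemma turns a failure of (1) into bets that cancel in the defender's eyes.

**Lemma 1.** If the type structure is not consistent up to one type, there are vectors $x$ and $b_r$ $(r\in R)$ in $\mathbb R^\Theta$ such that
$$\mathbf 1\cdot b_r=0,\quad x\cdot b_r>0\quad(\forall r),\qquad \sum_r D_r\circ b_r=0.\tag{2}$$

**Theorem 1.** Fix a type structure.

(a) If it is consistent up to one type, there are positive weights $\beta_r$ summing to one such that
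$$\sum_r\beta_rL_r(\sigma)\le C$$
at every PBE, for every choice of $\mathcal M$, $\mathcal A$, $u$, and $c$.

(b) Otherwise, there is a game with two messages, $3|R|$ actions, and $c=0$ that has the following properties. Each attacker type has a unique optimal action when he observes nothing. Some PBE gives every type of both players a strictly higher expected utility than that outcome. In particular, $L_r>0$ for all $r$ at this PBE.

Thus disagreement about the odds of a single defender type never breaks the concealment principle, and any further disagreement breaks it in some game. In (b), the message induces the attacker types to bet on the system. Each regards his own bet as favorable. From the defender's viewpoint the bets offset one another, and she collects a fee on each.

### B. Leakage at Every Equilibrium

The game in Theorem 1(b) is built from the beliefs, and it also has a pooling PBE. We now show that leakage arises for generic payoffs and that equilibrium selection cannot remove it. From here on, recognition is public unless stated otherwise.

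**Lemma 2.** Let $\mu$ be a distribution on $\Theta$. Suppose that, at a PBE, every type in the support of $\mu$ sends $m$ with positive probability, and every action used after $m$ is optimal for the belief $\mu$. Then $m$ minimizes $\mu\cdot c(\cdot,m')$ over $m'\in\mathcal M$.

A *cost pattern* is a table $c^0$ with entries in $[0,1]$. We say that *leakage is forced* for $u$, $c^0$, and $(p_r)_{r\in R}$ if there is $\delta>0$ such that
$$\max_rL_r(\sigma)\ge\delta$$
at every PBE, for every $q$ and every cost $c=Cc^0$ with $C>0$.

We call $u$ *nondegenerate* if no two actions have equal utility at any $\theta$ and no three of the vectors $u(\cdot,a)$ are collinear. This is a generic property.

**Theorem 2.** Assume public recognition and $|\mathcal M|\ge2$.

(a) Let $n\ge3$, and let $u$ be nondegenerate with no action optimal at all $\theta$. Then there is a cost pattern such that, for every $\eta>0$, leakage is forced for a nonempty open set of tuples $(p_1,\dots,p_{n-1})$ whose mutual distances are below $\eta$.

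(b) Let the attacker's beliefs be given, and suppose that some ratio $p_s/p_r$ takes at least three values. Then leakage is forced for some two-action utility and some cost pattern.

The constant $\delta$ depends on the beliefs, but not on $C$. By Theorem 1(a), leakage is never forced when $n=2$ or when there is a common prior.

The mechanism is as follows. Even a tiny cost can make the defender's types behave differently. Against a known attacker, they separate almost entirely in ways that do not affect his decision. Which separations are harmless depends on his belief, and none need be harmless for all of his possible beliefs.

### C. Equilibrium Analysis of Intrusion Risk

An *intrusion game* has public recognition and two actions. Intrusion $a_0$ yields $u(\theta,a_0)=e(\theta)\neq0$, and withdrawal yields zero. A type is a *server* if $e(\theta)>0$ and a *honeypot* if $e(\theta)<0$. Both kinds are present. Define
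$$w_r:=p_r\circ e,\qquad \gamma(\theta,m):=\frac{c(\theta,m)}{e(\theta)},\qquad C':=\max_{\theta,m}|\gamma(\theta,m)|.$$
The *intrusion probability* after $m$, as assessed by the defender, is
$$f(m):=\sum_rq(r)\tau(a_0|m,r).$$

Let $\underline F(\ell)$ and $\overline F(\ell)$ be the $q$-probabilities of $\{r:w_r\cdot\ell>0\}$ and $\{r:w_r\cdot\ell\ge0\}$. For $f\in\mathbb R^{\mathcal M}$, let $G(f)$ be the bipartite graph joining each $\theta$ to the minimizers of $e(\theta)f(m)+c(\theta,m)$. A pair $(\sigma,f)$ comes from a PBE if and only if $\sigma$ is supported on $G(f)$ and
$$\underline F(\sigma_m)\le f(m)\le\overline F(\sigma_m),\qquad\forall m.\tag{3}$$
For off-path messages, any value in $[0,1]$ is supported by a posterior that makes the attacker indifferent.

The analysis rests on a comparison principle.

**Lemma 3.** Let $f,f'\in\mathbb R^{\mathcal M}$, and let the strategies $\sigma,\sigma'$ be supported on $G(f),G(f')$, respectively. Suppose that $f(m)\le\overline F(\sigma_m)$ and $f'(m)\ge\underline F(\sigma'_m)$ for all $m$, and that $G(f)\cap G(f')$ is a forest. Then $\sigma_m=\sigma'_m$ whenever $f(m)>f'(m)$.

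Let $\rho:=\underline F(\mathbf 1)$. If no attacker is indifferent at his prior, this is the intrusion probability when nothing is observed.

**Theorem 3.** Consider intrusion games with $w_r\cdot\mathbf 1\ne0$ for all $r$.

(a) If $|R|=1$, then $|f(m)-\rho|\le C'$ at every on-path message of every PBE.

(b) For any $R$, every on-path message of every PBE satisfies
$$\frac{\rho}{n-1}-C'\ \le\ f(m)\ \le\ 1-\frac{1-\rho}{n-1}+C'.$$

(c) Fix $e$, $\rho\in[0,1]$, $\eta>0$, and
$$t\in\Big[\frac{\rho}{n-1},\ 1-\frac{1-\rho}{n-1}\Big].\tag{4}$$
There are a cost pattern $c^0$ on $n-1$ messages and a type structure with this $\rho$, whose attacker beliefs lie within $\eta$ of one another, such that $f\equiv t$ at every PBE for every $c=Cc^0$ with $C>0$. If $q$ is changed by at most $\epsilon$ in total variation, every PBE still has $|f(m)-t|\le\epsilon$ for all $m$.

Consider an analyst who solves the traditional game for each candidate belief and averages the results with weights $q$. By (a), the prediction is within $C'$ of $\rho$. By (b), this is accurate up to $2C'$ when $n=2$. In general, as $C\to0$, the probability of withdrawal can be smaller than predicted by the factor $n-1$, and by no larger factor. For $\rho=0$, every one of the traditional models predicts vanishing risk, while the intrusion probability can be $1-1/(n-1)$. Table I summarizes the contrast.

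**TABLE I.** Intrusion games as the disguise cost vanishes

| | Belief known to the defender | Private belief, $n=2$ | Private belief, $n\ge3$ |
|---|---|---|---|
| Leakage | vanishes | vanishes | can persist at every PBE |
| Intrusion probability | $\rho$ on average | $\rho$ | can be any value in (4) |

We turn to evaluating the risk in a given game. Call the costs *acyclic* if
$$\sum_{i=1}^k\big(\gamma(\theta_i,m_i)-\gamma(\theta_i,m_{i+1})\big)\ne0$$
for all $k\ge2$, all distinct types $\theta_1,\dots,\theta_k$, and all distinct messages $m_1,\dots,m_k$, where $m_{k+1}=m_1$. This excludes finitely many hyperplanes. The symmetric utilities of [4] lie on one of them.

**Theorem 4.** Fix $e$, $\mathcal M$, and $R$. For all $(p_r)_{r\in R}$ outside a set of measure zero, all $q$, and all acyclic costs, any two PBE of the intrusion game have the same $f(m)$ at every message that is on-path in either. In particular, each defender type has a unique equilibrium utility.

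**Theorem 5.** Consider intrusion games with rational data.

(a) If all $q(r)$ and $\gamma(\theta,m)$ are integer multiples of $1/N$, an exact PBE can be computed in time polynomial in $N$, $C'$, and the input length.

(b) Deciding the winner of a mean-payoff game reduces in polynomial time to computing a PBE.

When $|R|=1$, equilibria are saddle points of a bilinear function and can be found by linear programming. For mean-payoff games, the best bound known to us is quasipolynomial [22]. A polynomial-time algorithm for intrusion games would improve on it.

## IV. CONCLUSION

In finite adversarial games with full-support beliefs, the concealment principle holds exactly on the type structures that are consistent up to one type. With public recognition and at least three defender types, arbitrarily small costs and belief gaps can force all equilibria to leak. In intrusion games, traditional analysis can then overstate deterrence by the sharp factor $n-1$. Whether equilibria of intrusion games can be computed in polynomial time remains open.

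## APPENDIX

*Proof of Lemma 1:* Let $B$ be the space of families $(b_r)$ that satisfy the equalities in (2). For a given $x$, consider the subspace
$$\{(x\cdot b_r)_{r\in R}:(b_r)\in B\}\subset\mathbb R^R.$$
If it contains a strictly positive vector, we are done. Otherwise, by separation, it is orthogonal to some nonzero $\lambda\ge0$. The array $(\lambda_rx(\theta))$ then lies in $B^\perp$, which is spanned by the constraints defining $B$. Hence there are $\nu\in\mathbb R^\Theta$ and polynomials $\phi_r(\xi)=\lambda_r\xi+\zeta_r$ such that
$$D_r(\theta)\nu(\theta)=\phi_r(x(\theta)),\qquad\forall\theta,r.\tag{5}$$
We choose $x$ so that this is impossible.

Suppose first that some ratio $D_s/D_r$ takes at least three values. Put $x:=D_s/(D_r+D_s)$, entrywise. By (5), the equation
$$\xi\,\phi_r(\xi)=(1-\xi)\,\phi_s(\xi)$$
holds at three distinct points, and hence identically. Its quadratic terms give $\lambda_r=-\lambda_s$, so both are zero. The remaining terms give $\zeta_r=\zeta_s=0$. Thus $\nu=0$. Since $x$ is not constant, (5) gives $\lambda=0$, a contradiction.

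Suppose next that every ratio $D_s/D_r$ takes at most two values. The hypothesis of the lemma implies $n\ge3$. Let $x$ have distinct entries, and fix $r$ with $\lambda_r>0$. Then $\nu$ vanishes at no more than one type.

If some $\phi_s$ were not a multiple of $\phi_r$, the two would have no common root. Then $\nu$ would vanish nowhere, and $D_s/D_r=\phi_s(x)/\phi_r(x)$. A nonconstant linear fractional function is injective, so this ratio would take $n\ge3$ values. Hence every $\phi_s$ equals $\beta_s\phi_r$ for some $\beta_s$. Wherever $\nu\ne0$ we obtain $D_s=\beta_sD_r$, and in particular $\beta_s>0$. This is (1) with $\alpha_\theta=1/D_r(\theta)$, a contradiction. ∎

*Proof of Theorem 1:* (a) Scale (1) so that $\sum_r\beta_r=1$. Summing (1) gives $\sum_{\theta\ne\theta^*}\alpha_\theta\le1$. At a PBE, define
$$U_r(\theta,\theta'):=\sum_{m,a}\sigma(m|\theta')\tau(a|m,r)u(\theta,a),\qquad \Delta_r(\theta):=U_r(\theta,\theta)-U_r(\theta,\theta^*).$$
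Attacker $r$ obtains $\sum_\theta p_r(\theta)U_r(\theta,\theta)$. The action distribution in $U_r(\theta,\theta^*)$ does not depend on $\theta$, so $\sum_\theta p_r(\theta)U_r(\theta,\theta^*)\le V(p_r)$. Since $\Delta_r(\theta^*)=0$,
$$\sum_r\beta_rL_r(\sigma)\le\sum_{\theta\ne\theta^*}\sum_r\beta_rp_r(\theta)\Delta_r(\theta)=\sum_{\theta\ne\theta^*}\alpha_\theta\sum_rq(r|\theta)\Delta_r(\theta).$$
Type $\theta$ does not gain by imitating $\theta^*$, and imitation adds at most $C$ to her cost. Each inner sum on the right is therefore at most $C$.

(b) Take $x$ and $(b_r)$ from Lemma 1. Let $\mathcal M=\{-1,1\}$ and $\mathcal A=R\times\{-1,0,1\}$. Define
$$\sigma(m|\theta):=\frac{1+m\epsilon x(\theta)}2,\qquad u(\theta,(s,j)):=\Lambda\log p_s(\theta)+j\,\frac{b_s(\theta)}{p_s(\theta)}-\delta|j|.$$

The constants are chosen in the following order. By Gibbs' inequality, $s=r$ uniquely maximizes $\sum_\theta p_r(\theta)\log p_s(\theta)$. Choose $\epsilon>0$ so small that $\sigma>0$ and this remains true when the weights $p_r$ are replaced by either posterior of $r$. Choose $0<\delta<\frac\epsilon2\min_r x\cdot b_r$. Finally, choose $\Lambda$ so large that only actions $(r,j)$ can be optimal for $r$, at his prior and at both posteriors.

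At the prior, the last two terms of $u(\theta,(r,j))$ have expectation $-\delta|j|$. Thus $(r,0)$ is uniquely optimal. Weighted by $p_r\circ\sigma_m$, the same terms sum to
$$\tfrac\epsilon2\,jm\,(x\cdot b_r)-\delta|j|\,(p_r\cdot\sigma_m).$$
Thus $(r,m)$ is uniquely optimal after $m$, and $L_r(\sigma)>0$.

Against these responses, type $\theta$ sending $m$ obtains her utility in the outcome without observation plus
$$\delta-m\sum_rD_r(\theta)b_r(\theta)=\delta.$$
She is indifferent between the messages and strictly better off. The profile is therefore a PBE with the stated properties. ∎

*Proof of Lemma 2:* Let $\bar u(\theta,m'):=\sum_{r,a}q(r)\tau(a|m',r)u(\theta,a)$. Each $\theta$ in the support of $\mu$ satisfies
$$\bar u(\theta,m)+c(\theta,m)\le\bar u(\theta,m')+c(\theta,m').$$
Average with weights $\mu$, and use $\mu\cdot\bar u(\cdot,m)=V(\mu)\ge\mu\cdot\bar u(\cdot,m')$. ∎

*Proof of Theorem 2:* Both parts use the same cost pattern. Given distinct distributions $\mu^+,\mu^-$, choose $h\in[-\frac12,\frac12]^\Theta$ with $\mu^+\cdot h>0>\mu^-\cdot h$. Fix a message $m_0$ and set
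$$c^0(\theta,m_0)=\tfrac12+h(\theta),\qquad c^0(\theta,m)=\tfrac12\quad(m\ne m_0).\tag{6}$$
For every $C>0$, no message minimizes the expected cost under both $\mu^+$ and $\mu^-$.

(a) Two types have different, unique best actions. Hence two open sets of full-support beliefs have different, unique optimal actions. Ties among three actions lie in finitely many sets of codimension at least two, which a generic segment between these open sets avoids. On that segment there is a belief $\bar\mu$ at which exactly two actions $a_0,a_1$ are optimal.

Put $e:=u(\cdot,a_0)-u(\cdot,a_1)$, which has no zero entry. Let $O$ be an open neighborhood of $\bar\mu$, consisting of full-support beliefs, on which no third action is optimal. The set $O\cap e^\perp$ has dimension $n-2\ge1$. Choose distinct $\mu^\pm$ in it and use (6).

Choose $\epsilon\in(0,1)$ and an open neighborhood $O'\subset O$ of $\bar\mu$, of diameter below $\eta$, with the following property. Whenever $p\in O'$ and $\min\ell>(1-\epsilon)\max\ell$, the normalization of $p\circ\ell$ lies in $O$. Define the compact set
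$$\Sigma:=\{\sigma:\ \min\sigma_m\le(1-\epsilon)\max\sigma_m\ \ \forall m\}.$$
If all attacker beliefs lie in $O'$, every equilibrium strategy lies in $\Sigma$. Indeed, a message violating the inequality is sent by all types and answered only by $a_0,a_1$. Lemma 2 would make it cheapest under both $\mu^+$ and $\mu^-$.

Now choose linearly independent $p_1,\dots,p_{n-1}\in O'\cap e^\perp$. Suppose that $L_r(\sigma)=0$ for all $r$. Then both $a_0$ and $a_1$ stay optimal after each on-path message, so $(p_r\circ e)\cdot\sigma_m=0$ for all $r,m$. The vectors $p_r\circ e$ form a basis of $\mathbf 1^\perp$. Hence each $\sigma_m$ is constant, and $\sigma\notin\Sigma$.

Thus $\max_rL_r$ is positive on $\Sigma$. It is jointly continuous in the strategy and the beliefs. By compactness, it has a positive lower bound on $\Sigma$ for all tuples near $(p_1,\dots,p_{n-1})$. This bound involves neither $q$ nor $C$.

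(b) Let $\Theta_0$ consist of three types with distinct ratios $p_s/p_r$. Let $\mu^+,\mu^-$ be $p_r,p_s$ conditioned on $\Theta_0$. Let $e$ be their cross product on $\Theta_0$ and zero elsewhere. Its three entries on $\Theta_0$ are nonzero, because the ratios are distinct. Put $u(\cdot,a_0)=e$ and $u(\cdot,a_1)=0$, and use (6).

Both actions are optimal under $\mu^\pm$. By Lemma 2, every equilibrium strategy lies in the compact set where no message is sent by all of $\Theta_0$. If $L_r=L_s=0$, the argument in (a) makes every $\sigma_m$ constant on $\Theta_0$, which is impossible in that set. Compactness gives $\delta$. ∎

*Proof of Lemma 3:* Put $g:=f-f'$ and $d(\theta,m):=e(\theta)\big(\sigma(m|\theta)-\sigma'(m|\theta)\big)$. If $\sigma(m|\theta)>0$ and $\sigma'(m'|\theta)>0$, adding the two optimality conditions gives
$$e(\theta)\big(g(m)-g(m')\big)\le0.\tag{7}$$
If equality holds, both $(\theta,m)$ and $(\theta,m')$ belong to $G(f)\cap G(f')$.

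Suppose that $\{m:g(m)>0,\ \sigma_m\ne\sigma'_m\}$ is nonempty. Let $P$ be the set of its maximizers of $g$, and take $m\in P$. Since $\overline F(\sigma_m)>\underline F(\sigma'_m)$, some $r$ satisfies $w_r\cdot\sigma_m\ge0\ge w_r\cdot\sigma'_m$. Hence $p_r\cdot d(\cdot,m)\ge0$. As $p_r>0$ and $d(\cdot,m)\ne0$, some $\theta$ has $d(\theta,m)>0$. The entries of $d(\theta,\cdot)$ sum to zero, so some $m'$ has $d(\theta,m')<0$.

If $e(\theta)>0$, apply (7) to $(m,m')$. If $e(\theta)<0$, apply it to $(m',m)$. In both cases $g(m')\ge g(m)$. Therefore $m'\in P$, and equality holds in (7).

Repeating this step yields an infinite walk $m\to\theta\to m'\to\cdots$ in $G(f)\cap G(f')$. The sign of $d$ fixes the direction in which each edge is traversed, so the walk never backtracks. A finite forest has no such walk. ∎

*Proof of Theorem 3:* Let $m$ be on-path. If a server sends it, optimality gives $f(m)\le\min f+C'$. If no server sends it, then $f(m)=0$. Similarly, either a honeypot sends it and $f(m)\ge\max f-C'$, or $f(m)=1$. In all cases,
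$$\max f-C'\le f(m)\le\min f+C'.\tag{8}$$

(a) Since $\sum_m\sigma_m=\mathbf 1$, some $w_r\cdot\sigma_m$ has the same strict sign as $w_r\cdot\mathbf 1$. At that message $f=\rho\in\{0,1\}$. Now apply (8).

(b) The cone generated by the vectors $\sigma_m$ contains $\mathbf 1$ and lies in $\mathbb R_+^\Theta$. Starting from $\mathbf 1$, decrease the coordinate of one server as far as the cone allows, and call the result $\ell$. By Carathéodory's theorem, $\ell$ is a positive combination of linearly independent vectors $\sigma_m$, $m\in J$. Since $\ell$ is not an interior point of the cone in $\mathbb R^\Theta$, we have $|J|\le n-1$.

If $w_r\cdot\mathbf 1<0$, then $w_r\cdot\ell<0$. Attacker $r$ therefore withdraws with certainty after some $m\in J$. Consequently
$$\sum_{m\in J}(1-f(m))\ge1-\rho,$$
and $\min f\le1-(1-\rho)/(n-1)$. Decreasing the coordinate of a honeypot instead gives $\max f\ge\rho/(n-1)$. Now apply (8).

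(c) Take a spanning tree on $\Theta$ in which each edge joins a server to a honeypot. Its $n-1$ edges are the messages. Let $c^0(\theta,m)=0$ if $\theta$ is an endpoint of $m$, and $1$ otherwise. Let $\sigma^0(\cdot|\theta)$ be uniform on the edges at $\theta$.

Removing leaves one at a time shows that the vectors $\sigma_m^0$ are linearly independent. Hence the linear map
$$p\mapsto\big((p\circ e)\cdot\sigma^0_m\big)_{m\in\mathcal M}$$
is onto $\mathbb R^{\mathcal M}$. It vanishes at the belief $\bar p(\theta)\propto\deg(\theta)/|e(\theta)|$, and its coordinates sum to $p\cdot e$. Normalizing $p$ does not change signs. Thus, for any $S\subset\mathcal M$, there are beliefs arbitrarily near $\bar p$ that strictly prefer intrusion on $S$ and withdrawal off $S$. We may also require $p\cdot e>0$ if $S\neq\emptyset$, or $p\cdot e<0$ if $S\ne\mathcal M$.

Give mass $\rho$ to attackers with $p\cdot e>0$, mixing a uniformly chosen singleton $S$ with $S=\mathcal M$. Their intrusion rate is the same at all messages and can be any number in $[\frac1{n-1},1]$. Give mass $1-\rho$ to attackers with $p\cdot e<0$, mixing $S=\emptyset$ with the complement of a uniformly chosen singleton. Their rate can be any number in $[0,1-\frac1{n-1}]$. Discard types of zero mass and merge equal beliefs. For any $t$ in (4), we can thus arrange
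$$\underline F(\sigma_m^0)=\overline F(\sigma_m^0)=t,\qquad\forall m.$$

Let $q$ be changed by at most $\epsilon\ge0$, so that these values lie in $[t-\epsilon,t+\epsilon]$. For any constant vector and any $C>0$, the graph $G$ is the incidence graph of the tree. It is a forest and supports $\sigma^0$.

Let $(\sigma,f)$ be a PBE, and suppose that $f(m)>t+\epsilon$. Lemma 3 with $\sigma'=\sigma^0$ and $f'\equiv t+\epsilon$ gives $\sigma_m=\sigma^0_m$. This contradicts (3). Exchanging the roles of the two pairs and using the constant $t-\epsilon$ excludes $f(m)<t-\epsilon$. ∎

*Proof of Theorem 4:* Summing the indifference conditions around a cycle of $G(f)$ would contradict acyclicity. Hence $G(f)$ is a forest for every $f$.

Let $(\sigma,f)$ and $(\sigma',f')$ be PBE, and put $g=f-f'$. Suppose that $g(m_0)>0$ at a message that is on-path in one of them. The case $g(m_0)<0$ is symmetric. By Lemma 3, the strategies agree on $\{g>0\}$. Let $H$ be the component of $m_0$ in the support graph of $\sigma$. It is a tree with at least one edge.

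We claim that $g>0$ at all messages of $H$. Let $\theta$ send some $m$ with $g(m)>0$, necessarily under both strategies. By (7), $\sigma'(\cdot|\theta)$ is concentrated on $\{g>0\}$ if $e(\theta)>0$, and $\sigma(\cdot|\theta)$ is if $e(\theta)<0$. The two distributions agree on that set, so both are concentrated there. The claim follows by connectedness.

At each message $m$ of $H$ we have $\sigma_m=\sigma'_m$ and $f(m)\ne f'(m)$. By (3), some attacker $r(m)$ satisfies $w_{r(m)}\cdot\sigma_m=0$. Since $H$ is a tree, there are unique positive numbers $\alpha_\theta,\beta_m$ with $\beta_{m_0}=1$ and $\alpha_\theta=\beta_mp_{r(m)}(\theta)$ on its edges. Therefore
$$\sum_{\theta\in H}\alpha_\theta e(\theta)=\sum_{m\in H}\beta_m\,w_{r(m)}\cdot\sigma_m=0.$$

The left side is a rational function of the beliefs, determined by $H$, $m_0$, and $r(\cdot)$. It is not identically zero, since it equals $\sum_{\theta\in H}p(\theta)e(\theta)$ when all beliefs equal $p$. Its zero set thus has measure zero. There are finitely many such functions, and none involves $q$ or $c$. This proves the first assertion.

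Each defender type can obtain her utility from one PBE in the other by sending the same message. The two utilities are therefore equal. ∎

*Proof of Theorem 5:* (a) We use signed flows $y(\theta,m)$, ranging over $[0,1]$ for servers and $[-1,0]$ for honeypots. The output will be $\sigma=|y|$. Write $\underline F_m,\overline F_m$ for $\underline F,\overline F$ evaluated at $|y(\cdot,m)|$. Both are nondecreasing in every $y(\theta,m)$.

Each message has a label $f(m)$ and each type a label $h(\theta)$. Put
$$z(\theta,m):=f(m)+\gamma(\theta,m)-h(\theta),\qquad \epsilon:=\frac1{N(n+|\mathcal M|+2)}.$$
All labels are multiples of $\epsilon$. An arc $\theta\to m$ is *admissible* if $z(\theta,m)<0$ and $y(\theta,m)$ is below its upper bound. An arc $m\to\theta$ is admissible if $z(\theta,m)>0$ and $y(\theta,m)$ is above its lower bound. We maintain four invariants:

1. $z\ge-\epsilon$ where $y$ is below its upper bound, and $z\le\epsilon$ where $y$ is above its lower bound.
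2. $\sum_my(\theta,m)\le\operatorname{sgn}e(\theta)$ for all $\theta$.
3. $f(m)\le\overline F_m$ for all $m$.
4. The admissible arcs form no directed cycle.

They hold initially, with all flows at their lower bounds, $f=0$, and $h(\theta)=\min_m\gamma(\theta,m)$.

A type is *active* if its inequality in invariant 2 is strict. A message is active if $f(m)<\underline F_m$. There are two operations on an active node.

A *push* uses an admissible outgoing arc. It raises $y(\theta,m)$ on $\theta\to m$, or lowers it on $m\to\theta$, until the flow reaches its bound or the node first becomes inactive. It creates no admissible arc and preserves invariants 1 and 2. Invariant 3 also survives. When a message first becomes inactive, $\overline F_m$ equals the value of $\underline F_m$ just before that point, which exceeds $f(m)$.

A *relabel* raises the node's label by $\epsilon$ when it has no admissible outgoing arc. Invariants 1 and 3 survive because $z$, $f$, and $\underline F_m$ are multiples of $\epsilon$. Afterwards no admissible arc enters the node, so invariant 4 survives.

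Sweep the nodes in a topological order of the admissible arcs, pushing from each active node as far as possible. If the node stays active, relabel it and start a new sweep. A sweep uses each arc at most once, and a sweep without a relabel leaves no active node.

We always have $f\le1$. A type about to be relabeled has some flow below its upper bound, with $z\ge0$ there, so $h(\theta)\le1+C'$. Initially $h\ge-C'$. Hence each node is relabeled at most $1+(1+2C')/\epsilon$ times.

A push ends at a bound, at equality in invariant 2, or at the root of one of $|R|$ linear equations. It multiplies a common denominator of the flows by an integer whose length is polynomial in the input length. The bit complexity is therefore polynomial in the stated parameters.

At termination, $\sigma=|y|$ is a strategy. Keep $y$ fixed, and regard (3) together with invariant 1 at $\epsilon=0$ as constraints on $(f,h)$. These are difference constraints on $n+|\mathcal M|+1$ nodes, including one for the constant zero, with constants in $\mathbb Z/N$. The computed labels violate each by at most $\epsilon$. Every simple cycle of constraints therefore has weight above $-1/N$, and hence nonnegative weight. A shortest-path computation gives an exact solution.

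For this solution, servers use only minimizers of $f+\gamma(\theta,\cdot)$ and honeypots use only maximizers. Thus $\sigma$ is supported on $G(f)$. Letting the indifferent attackers mix so as to realize $f$ gives a PBE.

(b) A mean-payoff game is a directed graph with $k$ vertices, each owned by Max or Min and each having a successor. Its arcs have integer weights $\omega$ with $|\omega|\le W$. By positional determinacy [21], exactly one of the following holds at a start vertex $v_0$:

- Max can fix one outgoing arc at each of his vertices so that all reachable cycles have nonnegative weight.
- Min can do the same so that all reachable cycles have negative weight.

The problem is to decide which. Subdividing arcs removes loops and parallel arcs. Replacing $\omega$ by $(k+1)\omega+1$ then removes simple cycles of weight zero without changing the winner. Assume this has been done, and put $\kappa:=1/(3k^2W)$.

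The messages and the attacker types are both copies of the vertex set, and $q$ is uniform. Each vertex $v$ owns the following defender types.

- It owns one honeypot with $e=-1$, which pays $0$ for the message $v$.
- If it belongs to Min, it owns one server with $e=1$. This server pays $1$ for $v$ and $1+\kappa\omega(v,v')$ for each successor $v'$.
- If it belongs to Max, it owns one server with $e=1$ for each successor $v'$. This server pays $1$ for $v$ and $1+\kappa\omega(v,v')$ for that $v'$.

All other costs equal $3$, so the corresponding messages are never used by that type.

Let $K$ be the number of servers. Before normalization, attacker $v$ puts weight $2K$ on each server owned by $v$ and $1$ on each other server. He puts weight $K$ on the honeypot of $v$ and $3K^2$ on each other honeypot.

He then withdraws after every message other than $v$, so $0\le f(v)\le1/k$. After $v$, he intrudes if some server of $v$ sends it with probability one. He withdraws if no server of $v$ sends it.

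Let $T_v$ be the maximum or minimum of $f(v')+\kappa\omega(v,v')$ over successors, according to the owner of $v$. If $f(v)<T_v$, some server of $v$ strictly prefers $v$, and hence $f(v)=1/k$. If $f(v)>T_v$, no server of $v$ sends $v$, and hence $f(v)=0$. Every PBE therefore satisfies
$$f(v)<1/k\ \Rightarrow\ f(v)\ge T_v,\qquad f(v)>0\ \Rightarrow\ f(v)\le T_v.$$

Suppose that Max wins. From $v_0$, follow his winning arcs, and at Min's vertices follow arcs attaining $T_v$. While $f(v)<1/k$, each step satisfies $f(v)\ge f(v')+\kappa\omega(v,v')$. Such steps cannot close a cycle of positive weight. The path thus reaches a vertex with $f=1/k$ in fewer than $k$ steps, and
$$f(v_0)\ge\frac1k-\kappa kW=\frac2{3k}.$$
If Min wins, the symmetric path reaches a vertex with $f=0$, and $f(v_0)\le1/(3k)$. Any PBE therefore identifies the winner. ∎

## REFERENCES

[1] T. E. Carroll and D. Grosu, "A game theoretic investigation of deception in network security," *Security and Communication Networks*, vol. 4, 2011.

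[2] J. Pawlick, E. Colbert, and Q. Zhu, "Modeling and analysis of leaky deception using signaling games with evidence," *IEEE Trans. Inf. Forensics Security*, vol. 14, 2019.

[3] V. P. Crawford, "Lying for strategic advantage: Rational and boundedly rational misrepresentation of intentions," *Amer. Econ. Rev.*, vol. 93, 2003.

[4] H. Sasahara and H. Sandberg, "Epistemic signaling games for cyber deception with asymmetric recognition," arXiv:2103.03287, 2021.

[5] J.-F. Mertens and S. Zamir, "Formulation of Bayesian analysis for games with incomplete information," *Int. J. Game Theory*, vol. 14, 1985.

[6] P. Milgrom and N. Stokey, "Information, trade and common knowledge," *J. Econ. Theory*, vol. 26, 1982.

[7] S. Morris, "Trade with heterogeneous prior beliefs and asymmetric information," *Econometrica*, vol. 62, 1994.

[8] D. Samet, "Common priors and separation of convex sets," *Games Econ. Behav.*, vol. 24, 1998.

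[9] D. J. Seidmann, "Effective cheap talk with conflicting interests," *J. Econ. Theory*, vol. 50, 1990.

[10] A. Chakraborty and R. Harbaugh, "Persuasion by cheap talk," *Amer. Econ. Rev.*, vol. 100, 2010.

[11] K. E. Schnakenberg, "Expert advice to a voting body," *J. Econ. Theory*, vol. 160, 2015.

[12] E. Lipnowski and D. Ravid, "Cheap talk with transparent motives," *Econometrica*, vol. 88, 2020.

[13] I. Arieli, R. Gradwohl, and R. Smorodinsky, "Informationally robust cheap-talk," arXiv:2302.00281, 2023.

[14] S. Sarıtaş, S. Gezici, and S. Yüksel, "Binary signaling under subjective priors and costs as a game," arXiv:1804.01357, 2018.

[15] Y. Chen, N. Kartik, and J. Sobel, "Selecting cheap-talk equilibria," *Econometrica*, vol. 76, 2008.

[16] A. Barton, "Robust communication between parties with nearly independent preferences," arXiv:2403.13983, 2024.

[17] J. Greenberg, "Consistent majority rules over compact sets of alternatives," *Econometrica*, vol. 47, 1979.

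[18] I. Milchtaich, "Generic uniqueness of equilibrium in large crowding games," *Math. Oper. Res.*, vol. 25, 2000.

[19] D. P. Bertsekas and J. Eckstein, "Dual coordinate step methods for linear network flow problems," *Math. Programming*, vol. 42, 1988.

[20] A. V. Goldberg and R. E. Tarjan, "Finding minimum-cost circulations by successive approximation," *Math. Oper. Res.*, vol. 15, 1990.

[21] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *Int. J. Game Theory*, vol. 8, 1979.

[22] OpenAI, "Deterministic quasipolynomial-time mean-payoff games," preprint, github.com/openai/math, 2026.
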